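# Minimax classification in robust active learning with binary responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** López-Fidalgo and Wiens (2022) choose $n$ points to label in order to estimate a logistic or probit model. Their linear predictor may be wrong by $O(n^{-1/2})$ in $L_2$, and their responses may be mislabelled at a rate of the same order. We ask how well one can *classify* over such a neighbourhood, relative to the best linear classifier. Suppose that the population of predictors is known, and that the linear predictor is bounded and puts mass $O(s^\kappa)$ within $s$ of zero. For $\kappa=1$ and a fixed number $d$ of regressors, the minimax regret over all such populations has exact order $n^{-5/6}$, and two rounds of sampling attain it. With bounded sampling weights the order is $n^{-2/3}$, as for passive learning. Both are cases of one formula, valid for $0<\kappa<2$ and radii $\sqrt{d/n}\le\varepsilon\le1/4$, which is sharp up to constants in $n$, $d$, $\varepsilon$ and the bound on the weights. The classifier attaining it is piecewise linear. For fixed $d$ and unrestricted weights, a linear classifier attains the same order if $\kappa<1+2/\max(d,10)$. It must lose a power of $n$ if $d\ge13$ is odd and $\kappa>1+4/(d-7)$.

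*MSC:* primary 62F35; secondary 62C20, 62H30

*Keywords:* Logistic regression; Margin condition; Minimax regret; Mislabelling; Optimal subsampling; Packing number

## 1. Introduction and summary

López-Fidalgo and Wiens (2022) studied active learning for a binary regression model that holds only approximately. They derived sampling and estimation weights, termed ROBL, which remove the leading bias of the parameter estimates and then minimize the mean squared prediction error. In their simulations ROBL estimated much better than passive learning, yet classified slightly worse. This suggests a question that their theory does not address. What is the smallest worst-case loss in misclassification rate over their neighbourhood, and how must one sample to attain it?

Since the model error is an arbitrary function, we compare a procedure with the best linear classifier and call the difference its regret. Regret responds to model error differently from prediction error. An error of $L_2$ norm $\varepsilon$ moves the best approximating linear predictor by at most $\varepsilon$. When that predictor has a positive density at zero, the same error can flatten the response over a band of width $\varepsilon^{2/3}$ around the decision boundary. The best linear boundary may then lie anywhere in the band.

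The theory of active classification approaches this problem from three sides.

(i) Agnostic bounds (Beygelzimer et al., 2009; Hanneke, 2025) assume no model. When the best error rate is bounded away from zero, as it is here, they give regret of order $n^{-1/2}$.

(ii) Faster rates are known when the *true* response satisfies a margin condition (Castro and Nowak, 2008; Hanneke and Yang, 2015), including for exactly specified logistic models (Gentile et al., 2022). A flat band violates that condition. Zhu and Nowak (2022), who allow abstention, tolerate a pointwise model error no larger than the desired accuracy. Our error is controlled only in $L_2$ and is much larger than the regret we attain.

(iii) The localized bounds of Koltchinskii (2010) allow flat regions. They contain logarithmic factors and the disagreement coefficient, a geometric feature of the population that our assumptions leave unbounded. Where that coefficient is bounded, we would expect them to recover our exponent up to logarithms.

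We determine the minimax regret up to constant factors, for a known population and a bounded linear predictor. The margin condition is imposed only on the *approximating* model, and no geometric coefficient appears. The lower bounds cover all sequential schemes. With margin exponent one, fixed dimension, $\varepsilon\asymp n^{-1/2}$ and sampling weights at most $\Lambda$, the answer is

$$n^{-5/6}+\Lambda^{-1/2}n^{-2/3}.$$

We then ask whether the classifier can itself be linear. For margin exponents at most one it can, in every fixed dimension. For each exponent between one and two there are dimensions in which it cannot. The positive result rests on a packing bound for nearly optimal linear classifiers.

Several ingredients are borrowed. Sampling near a fitted boundary is the idea of margin-based active learning (Balcan et al., 2007). Query probabilities inversely proportional to the fitted margin appear in Cesa-Bianchi et al. (2006). Importance weighted training errors are used as in Beygelzimer et al. (2009).

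Section 2 formulates the problem and Section 3 gives the packing bound. The main theorems and the methods are in Section 4, with an example in Section 5 and a discussion in Section 6. All proofs are in the Appendix.

## 2. Neighbourhoods and regret

Let $q$ be a positive probability mass function on a finite population $\chi$, with regressors $f(x)\in\mathbb R^d$, $d\ge2$. A query at $x$ returns a binary response $Y$, independently of all other queries, with

$$P(1|x)=H_\gamma(\beta_*(x)),\qquad \beta_*=\beta+\psi,\qquad \beta(x)=f'(x)\theta. \tag{1}$$

Here $G$ is a distribution function, $H_\gamma=(1-\gamma)G+\gamma(1-G)$, and

$$E_q[\psi^2]\le\varepsilon^2,\qquad E_q[f\psi]=0,\qquad 0\le\gamma\le\varepsilon. \tag{2}$$

With $\varepsilon=\tau/\sqrt n$ this is the neighbourhood of López-Fidalgo and Wiens, with both of their constants $\tau_1,\tau_2$ equal to $\tau$. Our lower bounds use only $\gamma=0$.

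Fix $B,L\ge1$ and a *margin exponent* $\kappa\in(0,2)$, and put

$$h=\varepsilon^{2/(2+\kappa)},\qquad \mu=h^\kappa,\qquad \Delta=h\mu,\qquad\text{so that}\quad \varepsilon^2=h^2\mu=h\Delta. \tag{3}$$

Roughly, $h$ is the width and $\mu$ the mass of the band that $\psi$ can flatten. We make three assumptions.

**Assumption (A1)** The density of $G$ is even, positive, bounded and continuous. The matrix $M_q=E_q[ff']$ is nonsingular, and the constant function is a linear combination of the regressors.

**Assumption (A2)** $|\beta|\le B$ on $\chi$, and $q\{|\beta|<s\}\le Ls^\kappa$ for all $s\ge h$.

**Assumption (A3)** $d/n\le\varepsilon^2\le1/16$.

The logistic and probit links satisfy (A1). The case $\kappa=1$ of (A2) corresponds to a linear predictor with a bounded density. The investigator knows $q,f,G,B,L,\kappa$ and $\varepsilon$, but not $\theta$, $\psi$ or $\gamma$.

A classifier is a function $\phi:\chi\to\{-1,1\}$. It is *linear* if it equals $\phi_v=\operatorname{sign}(f'v)$ for some $v$, where $\operatorname{sign}(0)=1$. By (A1), this includes a fitted model used with any cutoff. With $r(x)=2P(1|x)-1$, the misclassification rate and the regret are

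$$R(\phi)=\tfrac12-\tfrac12E_q[r\phi],\qquad \operatorname{Reg}(\phi)=R(\phi)-\min_vR(\phi_v).$$

Measuring errors against the responses before mislabelling multiplies the regret by $1/(1-2\gamma)\in[1,2]$, and so changes none of our results.

A *scheme* makes at most $n$ queries and then reports a classifier. It may randomize, repeat points, and choose each query from the earlier responses. It has *cap* $\Lambda\in[1,\infty]$ if, under every response in the neighbourhood, the expected number of queries at each $x$ is at most $\Lambda nq(x)$. Passive learning has cap 1. Sampling from $q\pi$ with weights $\pi\le\Lambda$ has cap $\Lambda$. So does any scheme that draws a random pool of size $\Lambda n$ and labels each member at most once.

Define

$$\mathcal R(q,\Lambda)=\inf_{\text{schemes with cap }\Lambda}\ \sup_{\theta,\psi,\gamma}E[\operatorname{Reg}],\qquad \mathcal R(\Lambda)=\sup_{\chi,q,f}\mathcal R(q,\Lambda),$$

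where the suprema are subject to (2), (A1) and (A2). Define $\mathcal R^{\rm lin}$ in the same way as $\mathcal R(\infty)$, but with the scheme required to report a linear classifier.

Throughout, $c$ and $C$ denote positive constants whose values may change from line to line. Unless otherwise stated, they depend only on $G,B,L$ and $\kappa$.

## 3. Nearly optimal linear classifiers

Give each $x\in\chi$ a label $y(x)\in\{-1,1\}$ and a weight $w(x)\ge0$. Write $\operatorname{Err}(v)=\{x:\phi_v(x)\ne y(x)\}$ and $w_*=\min_v w(\operatorname{Err}(v))$.

**Lemma 1.** *Let $\Gamma>0$ satisfy $\Gamma\ge w_*$, and let $0<\vartheta\le1$. Suppose that $v_1,\dots,v_N$ satisfy*

$$w(\operatorname{Err}(v_i))\le w_*+\vartheta\Gamma,\qquad w\{\phi_{v_i}\ne\phi_{v_k}\}>10\vartheta\Gamma\quad(i\ne k).$$

*Then $N\le2(e^4/\vartheta)^d$.*

The general packing bound of Haussler (1995) gives $\{Cw(\chi)/(\vartheta\Gamma)\}^d$ here. Lemma 1 shows that near optimality removes the ratio $w(\chi)/\Gamma$, which is a power of $n$ in our application.

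The proof attaches to each $v_i$ the solution of a random quadratic programme formed from the points that $v_i$ classifies correctly. It then counts these solutions. The first step uses the sampling argument of Gärtner and Welzl (2001), and the second uses that of Clarkson and Shor (1989). Matoušek (1995) gave related counts for programmes with few violated constraints. Bousquet et al. (2020) used the same stability of such programmes to remove a logarithm in noiseless passive learning.

## 4. Minimax sampling

Put $\bar\mu=\max(\mu,1/\Lambda)$. The methods named below are described in Section 4.2.

**Theorem 1.** *Assume (A1)–(A3).*

*(i) For every $\Lambda\in[1,\infty]$,*

$$c\sqrt{\frac{\mu\bar\mu d}{n}}\ \le\ \mathcal R(\Lambda)\ \le\ C\sqrt{\frac{\mu\bar\mu d}{n}}. \tag{4}$$

*Method I, which has two rounds, attains the upper bound.*

*(ii) Fix a population and a parameter $\theta^0$. Suppose that (A2) holds for every $\theta$ with $E_q[\{f'(\theta-\theta^0)\}^2]\le\varepsilon^2$. Suppose also that $c_0\mu\le q\{0\le f'\theta^0<s\}\le\mu$ for some $s\le h/2$ and $c_0>0$. Then*

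$$\mathcal R(q,\Lambda)\ge c\,c_0\sqrt{\mu\bar\mu/n}.$$

**Corollary 1.** *Assume (A1), and (A2) with $\kappa=1$. Fix $d$ and $\tau>0$, and let $\varepsilon=\tau/\sqrt n$. As $n\to\infty$, uniformly in $\Lambda$,*

$$\mathcal R(\Lambda)\asymp n^{-5/6}+\Lambda^{-1/2}n^{-2/3}.$$

**Remarks:**

1. For $\kappa=1$, (4) has order $\varepsilon^{2/3}\sqrt{d/n}$ under unrestricted sampling and $\varepsilon^{1/3}\sqrt{d/n}$ under passive sampling. For fixed $d$, part (ii) shows that these orders are also exact for ordinary populations, such as that of Section 5.

2. The group sampling algorithm of López-Fidalgo and Wiens labels members of a random pool of size at most $10n$, so it has cap 10. In the setting of Corollary 1 its worst-case regret is at least of order $n^{-2/3}$, whatever its weights, estimate and cutoff. To reach $n^{-5/6}$, such a pool must have size at least of order $n^{4/3}$.

3. The passive plug-in classifier with which our methods begin has expected regret at most $C\Delta$, by (A.2) below. This is essentially the comparison inequality of Audibert and Tsybakov (2007). In Corollary 1 we have $\Delta\asymp n^{-2/3}$, so bounded weights cannot improve on its order.

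### 4.1. Linear classifiers

Method I fits a separate linear classifier in each of several bands. An investigator may prefer to report just one.

**Theorem 2.** *Assume (A1)–(A3).*

*(i) If $\kappa\le1$, Method II reports a linear classifier after two rounds, with*

$$E[\operatorname{Reg}]\le C\mu\sqrt{d/n}\,\log(1/\varepsilon).$$

*(ii) If $\kappa<1+2/\max(d,10)$, Method III reports a linear classifier after three rounds, with*

$$E[\operatorname{Reg}]\le C\mu/\sqrt n.$$

*(iii) If $d\ge13$ is odd, $\kappa>1+4/(d-7)$ and $\varepsilon\le c$, then*

$$\mathcal R^{\rm lin}\ge c\,h^{-\nu}\mu/\sqrt n,\qquad \nu=\frac{\kappa(d-7)-(d-3)}{2d-10}>0.$$

*In (ii) and (iii) the constants also depend on $d$.*

Thus $\mathcal R^{\rm lin}$ and $\mathcal R(\infty)$ have the same order in every fixed dimension if and only if $\kappa\le1$. In particular, linear classifiers attain $n^{-5/6}$ in the setting of Corollary 1. The exponent $\kappa=1$ also marks a transition in Hanneke and Yang (2015), who assume that the Bayes classifier lies in the class. Beyond it, their rates depend on the star number of the class.

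### 4.2. Sampling and classification methods

Each round draws $n_1=\lfloor n/3\rfloor$ independent points from $q\pi$, where $E_q[\pi]=1$, and queries them. The weighted training error of that round is

$$\hat R(\phi)=\frac1{n_1}\sum_{i=1}^{n_1}\frac{1\{\phi(x_i)\ne2y_i-1\}}{\pi(x_i)}.$$

**Initialization.** Take one round with $\pi\equiv1$. Put $\Psi=2G-1$ and $z=M_q^{-1/2}f$. Let $\hat\theta$ minimize

$$\Big\|E_q[z\,\Psi(f'\theta)]-\frac1{n_1}\sum_iz(x_i)(2y_i-1)\Big\|$$

over the compact set of $\theta$ satisfying (A2). Put $\hat\beta=f'\hat\theta$ and $\phi_0=\operatorname{sign}\hat\beta$. With $t_j=2^jh$, divide the population into the bands

$$S_0=\{|\hat\beta|<h\},\qquad S_j=\{t_{j-1}\le|\hat\beta|<t_j\}\quad(j\ge1).$$

Only those $j$ with $t_j\le2B$ are needed. Write $t(x)=t_j$ for $x\in S_j$. Continue with one of the following.

**Method I (piecewise linear).** With $b=1+\kappa/2$, take one round with

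$$\pi(x)\propto1+(\bar\mu^{-1}-1)\{h/t(x)\}^{b}. \tag{5}$$

In each band, use the linear classifier that minimizes the contribution of that band to $\hat R$.

**Method II (linear).** Take one round with $\pi(x)\propto1/t(x)$. Report the linear classifier minimizing $\hat R$.

**Method III (linear, with screening).** Fix $\zeta$ with

$$(\kappa-1)^+<\zeta<\min(2/d,\ 1/5,\ \kappa/2). \tag{6}$$

This is possible under the condition of Theorem 2(ii).

Sample as in Method II. Let $\mathcal V$ consist of the linear classifiers whose $\hat R$ is within $\eta=\Delta h^\zeta$ of the minimum.

For each $j$, select at most $N_j=\lceil2e^{4d}2^{j\zeta d}\rceil$ members of $\mathcal V$. Let $Q_j$ be the set of points of $S_j$ at which at least one selected member differs from $\phi_0$. Make the selection so as to minimize

$$\max_{\phi\in\mathcal V}q\big(\{\phi\ne\phi_0\}\cap(S_j\setminus Q_j)\big).$$

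Take a final round with

$$\pi\propto\sum_j\frac1{(j+1)^2}\left\{\frac{1_{Q_j}}{q(Q_j)}+\frac{1_{S_j}}{q(S_j)}\right\}, \tag{7}$$

omitting empty sets. Report the member of $\mathcal V$ minimizing the new $\hat R$.

## 5. Example: A single predictor

Let $f(x)=(1,x)'$ and $\theta^0=(0,1)'$. Take $\kappa=1$, and let $q$ be uniform on the points $\pm(i-\frac12)/N$, $i=1,\dots,N$, where $N\ge4/h$.

Since $E_q[x^2]\ge1/4$ and $\varepsilon\le1/4$, every $\theta$ considered in Theorem 1(ii) has $|\theta_1|\le1/4$ and $|\theta_2-1|\le1/2$. It therefore satisfies (A2) with $B=2$ and $L=3$. Also $q\{0\le x<h/2\}$ lies between $h/8$ and $h$. Under (A3), the minimax regret for this population is thus of order $\varepsilon^{2/3}/\sqrt n$, against $\varepsilon^{1/3}/\sqrt n$ for passive learning.

To see the size of the effect, take $\beta_*(x)=x\,1\{|x|>a\}$. On a fine grid its squared distance from $x$ is about $a^3/3$, and all cutoffs in $(-a,a)$ have the same error rate. López-Fidalgo and Wiens use $\tau_1=3$ and $n=300$ in one of their simulations. These values permit $a\approx0.45$, so the flat band can contain nearly half of this population. Method I concentrates on a band of this order of width, and its weights (5) decay like $|\hat\beta|^{-3/2}$ outside it, down to a constant floor.

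## 6. Discussion

Over the same neighbourhood, estimation and classification call for different samples. The ROBL weights favour points whose responses are nearly certain. Minimax classification, in the setting of Corollary 1, needs weights of order $n^{1/3}$ near the fitted boundary. Our bounds concern worst cases, and they do not by themselves explain the ordering of the methods in any particular simulation.

The results give orders rather than constants. The methods use $q$, $\varepsilon$ and the constants in (A2). They also minimize training errors exactly, which is practical only for small $d$, and Method III is intended as a proof of attainability. We have not treated $\kappa\ge2$ or radii of smaller order than $\sqrt{d/n}$.

Two questions about linear classifiers remain open. For odd $d\ge13$, Theorem 2 places the exponent at which they first fail between $1+2/d$ and $1+4/(d-7)$, but does not locate it. We also do not know whether, at $\kappa=1$, they attain the upper bound in (4) for $\Lambda=\infty$ with a constant free of $d$.

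## Appendix. Derivations

**Proof of Lemma 1.** Put $\Pi_x=\{v:f'(x)v\ge0\}$ if $y(x)=1$, and $\Pi_x=\{v:f'(x)v\le-1\}$ if $y(x)=-1$. Let $V(v)=\{x:v\notin\Pi_x\}$. Then $V(v)\supseteq\operatorname{Err}(v)$, so $w(V(v))\ge w_*$ for all $v$. After multiplying each $v_i$ by a large positive number, we have $V(v_i)=\operatorname{Err}(v_i)$.

Call $T\subseteq\chi$ *feasible* if $\bigcap_{x\in T}\Pi_x$ is nonempty, and let $v(T)$ be the point of smallest norm in this intersection. By the Kuhn–Tucker conditions and Carathéodory's theorem for cones, $v(T)=v(T')$ for some $T'\subseteq T$ with $|T'|\le d$.

Let $\lambda=d/(\vartheta\Gamma)$. Form a random set $S$ by including each $x$ independently with probability $p_x=1-e^{-\lambda w(x)}$. Let $\mathcal U$ be the finite set of points $u=v(T)$ with $w(V(u))\le4\Gamma$. Let $E_u$ be the event that $u=v(T)$ for some feasible $T\subseteq S$. We bound $\sum_{u\in\mathcal U}\Pr(E_u)$ in two ways.

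For the upper bound, form $S'$ by retaining each point of $S$ independently with probability $\vartheta$. With probability at least $\vartheta^d\Pr(E_u)$, the set $S'$ contains some $T'$ with $v(T')=u$. This event depends only on points outside $V(u)$. Independently, $S'$ avoids $V(u)$ with probability

$$\prod_{x\in V(u)}(1-\vartheta p_x)\ge e^{-\vartheta\lambda w(V(u))}\ge e^{-4d},$$

by convexity of the exponential. When both events occur, $S'$ is feasible and $v(S')=u$. These outcomes are disjoint for different $u$, so

$$\sum_{u\in\mathcal U}\Pr(E_u)\le(e^4/\vartheta)^d.$$

For the lower bound, fix $i$ and put $T=S\setminus V(v_i)$, which is feasible. A point $x\notin V(v_i)$ lies in $V(v(T))$ exactly when $x\notin S$ and $x\in V(v(T\setminus\{x\}))$. The latter event is independent of whether $x\in S$. Since $\lambda w(x)(1-p_x)\le p_x$,

$$\lambda\,E\big[w\{V(v(T))\setminus V(v_i)\}\big]\le E\big[\#\{x\in T:x\in V(v(T\setminus\{x\}))\}\big]\le d.$$

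The last inequality holds because each point counted belongs to every $T'\subseteq T$ with $v(T')=v(T)$.

By Markov's inequality, with probability at least $1/2$ the point $u=v(T)$ has $w\{V(u)\setminus V(v_i)\}\le2\vartheta\Gamma$. Such a $u$ belongs to $\mathcal U$. Since $w(V(u))\ge w_*$, it also has $w\{V(v_i)\setminus V(u)\}\le3\vartheta\Gamma$. Hence the set

$$\mathcal U_i=\{u\in\mathcal U:w\{V(u)\triangle V(v_i)\}\le5\vartheta\Gamma\}$$

satisfies $\sum_{u\in\mathcal U_i}\Pr(E_u)\ge1/2$. The separation of the $v_i$ makes the $\mathcal U_i$ disjoint. Therefore $N/2\le(e^4/\vartheta)^d$. □

For the remaining upper bounds we identify a classifier $\phi$ with the set $D=\{\phi\ne\phi_0\}$. For $A\subseteq\chi$ put

$$\rho(A)=E_q[r\phi_01_A],\qquad \hat\rho(A)=\frac1{n_1}\sum_i\frac{(2y_i-1)\phi_0(x_i)1_A(x_i)}{\pi(x_i)},\qquad m(A)=E_q[t1_A].$$

Then $R(\phi)-R(\phi_0)=\rho(D)$ and $\hat R(\phi)-\hat R(\phi_0)=\hat\rho(D)$, and $\hat\rho$ is unbiased for $\rho$. The linear classifiers form a class $\mathcal D$ of sets, which contains $\emptyset$ and has VC dimension at most $d$. Let $D^*$ minimize $\rho$ over $\mathcal D$.

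Because $\hat\theta$ satisfies (A2), we have $q(S_j)\le L\mu2^{j\kappa}$. There are at most $C\ell$ bands, where $\ell=\log(1/\varepsilon)$.

**Lemma 2.** *There is a function $K\ge1$ of the initial sample, with $E[K^2]\le C$, such that*

$$\rho(A)\ge c\,m(A)-CK^22^{-j}\Delta\qquad(A\subseteq S_j), \tag{A.1}$$

$$\rho(A)\ge c\,m(A)-CK^2\Delta\qquad(A\subseteq\chi). \tag{A.2}$$

**Proof.** Write $\|\cdot\|_q$ for the $L_2(q)$ norm. Let $F(\theta)=E_q[z\Psi(f'\theta)]$, and let $\hat F$ be the sample mean used in the initialization. By (1) and (2), $\|r-\Psi(\beta)\|_q\le C\varepsilon$. Bessel's inequality, the identity $E_q\|z\|^2=d$ and (A3) give

$$E\|\hat F-F(\theta)\|^2\le d/n_1+C\varepsilon^2\le C\varepsilon^2.$$

The derivative of $\Psi$ is bounded below on $[-B,B]$. Therefore

$$c\|\hat\beta-\beta\|_q^2\le E_q[(\hat\beta-\beta)\{\Psi(\hat\beta)-\Psi(\beta)\}]\le\|\hat\beta-\beta\|_q\,\|F(\hat\theta)-F(\theta)\|.$$

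By the choice of $\hat\theta$, the last norm is at most $2\|\hat F-F(\theta)\|$. It follows that $K^2=1+\|r-\Psi(\hat\beta)\|_q^2/\varepsilon^2$ has $E[K^2]\le C$.

By the Cauchy–Schwarz inequality,

$$\rho(A)\ge E_q[|\Psi(\hat\beta)|1_A]-K\varepsilon\sqrt{q(A)}.$$

For $j\ge1$ we have $|\Psi(\hat\beta)|\ge2ct_j$ on $S_j$, and $K\varepsilon\sqrt{q(A)}\le ct_jq(A)+K^2\varepsilon^2/(4ct_j)$. This gives (A.1), since $\varepsilon^2/t_j=2^{-j}\Delta$. For $j=0$, use $m(A)\le L\Delta$ and $\varepsilon\sqrt{q(A)}\le\sqrt L\,\Delta$. Summing (A.1) over the bands gives (A.2). □

Write $\|\cdot\|_{(p)}$ for the $L_p$ norm of a random variable, conditional on earlier rounds. We use the following known inequality. Let $S\subseteq\chi$ and $\mathcal A\subseteq\{D\cap S:D\in\mathcal D\}$. Suppose that $1/\pi\le U$ on $S$, and that $E_q[1_A/\pi]\le\sigma^2$ for all $A\in\mathcal A$. Then, with an absolute constant $C$,

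$$\Big\|\max_{A\in\mathcal A}|\hat\rho(A)-\rho(A)|\Big\|_{(6)}\le C\Big(\sigma\sqrt{\frac{dl}n}+\frac{Udl}n\Big),\qquad l=\log\Big(e+\frac{E_q[1_S/\pi]}{\sigma^2}\Big). \tag{A.3}$$

For the first moment this is Corollary 5.1 of Chernozhukov et al. (2014), with envelope $1_S/\pi$ and the covering bound of Haussler (1995). The Hoffmann-Jørgensen inequality (Ledoux and Talagrand, 1991, Theorem 6.20) bounds the sixth-moment norm by a constant times the sum of the first moment and $U/n$.

**Lemma 3.** *Let $\mathcal A$ be a class of sets and let $\Delta_*,\delta_*>0$. Suppose that $\rho(A)\ge c\,m(A)-CK^2\Delta_*$ on $\mathcal A$, and that*

$$\Big\|\max_{A\in\mathcal A,\ m(A)\le s\Delta_*}|\hat\rho(A)-\rho(A)|\Big\|_{(6)}\le\sqrt s\,\delta_*\qquad\text{for all }s\ge1.$$

*Let $X$ be twice the maximum of $|\hat\rho(A)-\rho(A)|$ over those $A\in\mathcal A$ with $\min\{\rho(A),\hat\rho(A)\}\le\Delta_*$. Then*

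$$\|X\|_{(4/3)}\le CK^{3/2}\delta_*(1+\delta_*/\Delta_*)^3.$$

*If $\emptyset\in\mathcal A$, any minimizer $\hat A$ of $\hat\rho$ over $\mathcal A$ has $\rho(\hat A)\le\min_{\mathcal A}\rho+X$.*

**Proof.** Put $s(A)=1+m(A)/\Delta_*$ and $W=\max_A|\hat\rho(A)-\rho(A)|/s(A)^{3/4}$. Splitting $\mathcal A$ according to $2^i\le s(A)<2^{i+1}$ gives

$$\|W\|_{(6)}\le\sum_{i\ge0}2^{(i+1)/2-3i/4}\delta_*\le C\delta_*.$$

Any $A$ in the definition of $X$ has $\rho(A)\le\Delta_*+Ws(A)^{3/4}$. Hence $s(A)\le C\{K^2+s(A)^{3/4}W/\Delta_*\}$, and so $s(A)\le C\{K^2+(W/\Delta_*)^4\}$. Thus $X\le CW\{K^{3/2}+(W/\Delta_*)^3\}$. The moment bound follows because $16/3<6$.

If $\emptyset\in\mathcal A$, the minima of $\rho$ and $\hat\rho$ are nonpositive. Both minimizers then enter the definition of $X$, which gives the last claim. □

**Proof of Theorem 1.** *Upper bound.* Since $b>\kappa$, the $q$-mean of the right side of (5) lies between 1 and $1+L\sum_j2^{j(\kappa-b)}\le C$. Hence $\pi\le1/\bar\mu\le\Lambda$. Moreover, on $S_j$,

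$$1/\pi\le U_j:=C\min(1,\bar\mu2^{jb}).$$

Consider $\mathcal A=\{D\cap S_j:D\in\mathcal D\}$, with $\Delta_*=2^{-j}\Delta=\varepsilon^2/t_j$. If $m(A)\le s\Delta_*$ then $q(A)\le s\varepsilon^2/t_j^2$. So (A.3) applies with $\sigma^2=sU_j\varepsilon^2/t_j^2$ and

$$l\le\log(e+L2^{j(2+\kappa)})\le C(j+1).$$

By (A3) and $t_j\le2B$, we have $\sqrt{U_jd/n}\le C\varepsilon\le C\varepsilon/t_j$. The hypotheses of Lemma 3 therefore hold with

$$\delta_*=C(j+1)\frac{\varepsilon}{t_j}\sqrt{\frac{U_jd}n}.$$

This quantity is at most $C(j+1)\Delta_*$. It is also at most $C(j+1)2^{-j(1-b/2)}\sqrt{\mu\bar\mu d/n}$.

Let $X_j$ be the variable given by Lemma 3, and let $\hat A_j$ be the set chosen in band $j$. Then $\rho(\hat A_j)\le\rho(D^*\cap S_j)+X_j$. Summing over $j$ and using $b<2$,

$$E[\operatorname{Reg}]\le C\,E[K^{3/2}]\sqrt{\frac{\mu\bar\mu d}n}\sum_j(j+1)^42^{-j(1-b/2)}\le C\sqrt{\frac{\mu\bar\mu d}n}.$$

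*Lower bound in (i).* We place the usual family of nearly fair coins (as in Beygelzimer et al., 2009) inside a band, and correct it to satisfy (2).

Let $k=d-1$. The population has $k$ groups of three points. In group $i$ the regressors are $(e_i',\beta)'$, where $e_i$ is the $i$th unit vector of $\mathbb R^k$ and $\beta=h/4,\ 1/2,\ 1$. The three masses are

$$q_1=\frac{\mu}{16k},\qquad q_2=\frac1{8k},\qquad q_3=\frac1k-q_1-q_2.$$

Then (A1) and (A2) hold, with the margin inequality valid for all $s>0$.

Put $u=c_1\sqrt{k\bar\mu/(\mu n)}$, where $c_1\le1/4$. By (A3), $u\le h/4$. For $\omega\in\{-1,1\}^k$, take $\gamma=0$ and give $\psi$ the following values in group $i$:

$$\psi_1=\omega_iu-h/4,\qquad \psi_2=-(2-h/2)\frac{q_1}{q_2}\psi_1,\qquad \psi_3=(1-h/2)\frac{q_1}{q_3}\psi_1.$$

Within each group, $\psi$ is orthogonal to 1 and to $\beta$. Also $|\psi_1|\le h/2$ and $|\psi_2|,|\psi_3|\le\mu|\psi_1|$. So (2) holds, and $\beta_*>0$ at the second and third points. The Bayes classifier is linear: in group $i$ it uses the cutoff 0 or $3/8$ on $\beta$, according as $\omega_i$ is $1$ or $-1$.

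Let $A_i$ consist of the first point of group $i$. Every classifier satisfies

$$\operatorname{Reg}(\phi)\ge\Psi(u)\sum_iq(A_i\cap\{\phi\ne\omega_i\}). \tag{A.4}$$

Let $P_\omega$ be the law of the data and the reported classifier, and let $\omega^i$ be $\omega$ with its $i$th sign reversed. This reversal changes $\beta_*$ by $2u$ on $A_i$, and by at most $2\mu u$ elsewhere in group $i$. The expected number of queries in $\bigcup_iA_i$ is at most $n\min(1,\Lambda\mu)=n\mu/\bar\mu$. The chain rule for Kullback–Leibler divergence therefore gives

$$\sum_i\operatorname{KL}(P_\omega,P_{\omega^i})\le Cu^2(n\mu/\bar\mu+n\mu^2)\le Cc_1^2k.$$

By Pinsker's and Jensen's inequalities, a small $c_1$ makes the average of the total variation distances $\operatorname{TV}(P_\omega,P_{\omega^i})$ at most $1/2$. The expectations of the $i$th summand of (A.4) under $\omega$ and $\omega^i$ add to at least $q(A_i)\{1-\operatorname{TV}(P_\omega,P_{\omega^i})\}$. Averaged over $\omega$, the expected regret is thus at least

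$$\tfrac14\Psi(u)\sum_iq(A_i)\ge c\sqrt{\mu\bar\mu d/n}.$$

*(ii)* Take $k=1$ and $A_1=\{0\le f'\theta^0<s\}$. Let $\beta_*=\omega u$ on $A_1$ and $\beta_*=f'\theta^0$ elsewhere. Then $\|\beta_*-f'\theta^0\|_q\le h\sqrt\mu=\varepsilon$. Let $f'\theta$ be the projection of $\beta_*$ on the regressors, and let $\psi$ be the residual. Both $\psi$ and $f'(\theta-\theta^0)$ have norm at most $\varepsilon$, so (2) and (A2) hold.

The Bayes classifier is $\operatorname{sign}(f'\theta^0)$ or $\operatorname{sign}(f'\theta^0-s)$, and both are linear. The argument from (A.4) onwards gives the lower bound $\Psi(u)q(A_1)/4$, as required. □

**Proof of Corollary 1.** If $\tau^2\ge d$, substitute $\mu\asymp n^{-1/3}$ in (4). Otherwise, obtain the upper bound by increasing $\varepsilon$ to $\sqrt{d/n}$, which enlarges the neighbourhood. Obtain the lower bound by increasing the number of queries to $\lceil d/\varepsilon^2\rceil\asymp n$, which enlarges the class of schemes. The same two steps extend Theorem 2 to every fixed $\tau>0$, with constants depending on $\tau$ and $d$. □

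**Proof of Theorem 2.** Put $\delta=\mu\sqrt{d/n}$. By (A3), $\delta\le\Delta h^{\kappa/2}$.

*(i)* We analyse Method II for general $\kappa$. Its weights satisfy $1/\pi=Zt$, where

$$Z=E_q[1/t]\le L\sum_jt_j^{\kappa-1}\le\bar Z:=C\ell h^{-(1-\kappa)^+}.$$

For the sets $D\in\mathcal D$ with $m(D)\le s\Delta$, apply (A.3) with $S=\chi$, $\sigma^2=s\bar Z\Delta$, $U=2B\bar Z$ and $l\le C\ell$. The first term of (A.3) is at most $\sqrt s\,\delta_*$, where

$$\delta_*=C\ell h^{-(\kappa-1)^+/2}\delta,\qquad \delta_*/\Delta\le C\ell h^{\min(\kappa,1)/2}\le C. \tag{A.5}$$

The second term is at most $C\delta_*^2/\Delta\le C\delta_*$. By (A.2), Lemma 3 applies to $\mathcal D$ with $\Delta_*=\Delta$, and it gives

$$E[X^{4/3}]\le C\,E[K^2]\,\delta_*^{4/3}\le C\delta_*^{4/3}. \tag{A.6}$$

The regret of Method II is at most $X$, and $\delta_*=C\ell\delta$ when $\kappa\le1$. This proves (i).

*(ii)* Constants may now depend on $d$. Let $X$ be as in (A.6). Since $\eta\le\Delta$, every member of $\mathcal V$ enters the definition of $X$. It follows that every member has regret at most $\eta+X$, and that $D^*\in\mathcal V$ when $X\le\eta$.

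By (A.5) and (A.6), the event $X>\eta$ contributes at most

$$2E[X1\{X>\eta\}]\le C\delta_*(\delta_*/\eta)^{1/3}\le C\delta\,\ell^{4/3}h^{a},\qquad a=\frac{\min(\kappa,1)/2-\zeta}3-\frac{(\kappa-1)^+}2,$$

to the expected regret. Condition (6) makes $a>0$, so this contribution is at most $C\delta$.

Now condition on the first two rounds, and suppose that $X\le\eta$. Each $D\in\mathcal V$ has $\rho(D)\le2\Delta$. By (A.2),

$$q(D\cap S_j)\le CK^2\mu2^{-j},\qquad\text{and so}\qquad q(Q_j)\le CK^2\mu2^{-j(1-\zeta d)}. \tag{A.7}$$

We apply Lemma 1 with $y=\operatorname{sign}r$ and $w=q|r|$. Then $w(\operatorname{Err}(v))=R(\phi_v)-R(y)$. By (A.2),

$$w_*\le R(\phi_0)-R(y)=-\rho(\{y\ne\phi_0\})\le CK^2\Delta.$$

Take $\Gamma=CK^2\Delta$ and $\vartheta=2^{-j\zeta}$. Because $h\le2B2^{-j}$, a large enough $C$ ensures that $2\eta\le\vartheta\Gamma$. So a maximal $10\vartheta\Gamma$-separated subset of $\mathcal V$ has at most $N_j$ members.

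Suppose that this subset is used to form $Q_j$. For each $D\in\mathcal V$, the set $A=D\cap(S_j\setminus Q_j)$ then has $\rho(A)\le w(A)\le10\vartheta\Gamma$. Hence, by (A.1),

$$\max_{D\in\mathcal V}q\big(D\cap(S_j\setminus Q_j)\big)\le CK^2\mu2^{-j(1+\zeta)}. \tag{A.8}$$

Method III minimizes the left side, so its own $Q_j$ also satisfies (A.8).

The $q$-mean of the right side of (7) is less than 4. In the final round we therefore have $1/\pi\le4(j+1)^2q(Q_j)$ on $Q_j$, and $1/\pi\le4(j+1)^2q(S_j)$ on $S_j$. Apply (A.3) to the traces of $\mathcal V$ on $Q_j$ and on $S_j\setminus Q_j$. By (A.7) and (A.8) we may take, respectively,

$$\sigma=CK^2(j+1)\mu2^{-j(1-\zeta d/2)}\qquad\text{and}\qquad\sigma=CK^2(j+1)\mu2^{-j(1+\zeta-\kappa)/2}.$$

In both cases $U\le4(j+1)^2$ and $l\le C(j+1)$. By (6), both values of $\sigma$ decay geometrically in $j$.

Since $D^*\in\mathcal V$, the regret is at most twice the sum of these maximal deviations. Its conditional expectation is therefore at most

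$$CK^2\delta+C\ell^4d/n.$$

Finally, $d/n\le\varepsilon\sqrt{d/n}=h^{1-\kappa/2}\delta$, so the second term is at most $C\delta$. Taking expectations proves (ii).

*(iii)* We construct a population in which many linear classifiers tie near the boundary, while each misclassifies a different point far from it. Choosing among them requires queries at those distant points.

Write $d=2p+3$, so that $p\ge5$. Put

$$k=\lfloor\Delta^{-1/(p-1)}\rfloor,\qquad I=\{k+1,\dots,2k\},\qquad N=k^p.$$

For small $\varepsilon$ we have $k\ge2$. Since $1+\kappa\le p-1$, we also have $N\le\varepsilon^{-2}\le n$.

Write the coordinates of $v$ as $v_0,v_1,v_2,a_1,b_1,\dots,a_p,b_p$. A population point will be specified by a pair $(\beta,\lambda)$, where $\lambda$ is a linear form in $v_0$ and the $a_i,b_i$. Its regressors are defined by

$$f'v=v_1+\beta v_2+\lambda(v).$$

The parameter $\theta$ has $v_2=1$ and all other coordinates zero, so the linear predictor at this point is $\beta$. We take $\gamma=0$. There are three kinds of points.

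*Boundary points.* Consider the list

$$(h,0),\quad(2h,0),\quad(h,\,a_i-jv_0),\quad(h,\,b_i-j^2v_0),\quad(h,\,a_i+b_i-(j+j^2)v_0),$$

for $i\le p$ and $j\in I$. Each entry $(\beta,\lambda)$ gives two points. One is $(\beta,\lambda)$, with $\beta_*=h$. The other is $(\beta,\lambda-\iota v_0)$, with $\beta_*=-h$. The number $\iota\in(0,1/3)$ is chosen below. Each point has mass $c_1\mu/k$, so misclassifying it adds $e_0=c_1\mu\Psi(h)/k$ to $R$.

Both points of a pair are classified correctly exactly when $v$ lies in the slab

$$0\le v_1+\beta v_2+\lambda(v)<\iota v_0.$$

This requires $v_0>0$. When $v_0>0$, at least one point of every pair is classified correctly.

Normalize to $v_0=1$. The slabs fall into $3p+2$ classes, and the slabs within a class are disjoint. Suppose that $v$ lies in one slab of every class. Then $|v_1|<2\iota$ and $|v_2|<\iota/h$. Also, for each $i$ there are $j,j',j''\in I$ such that $a_i$, $b_i$ and $a_i+b_i$ are within $\iota$ of $j$, $j'^2$ and $j''+j''^2$ respectively. As $\iota<1/3$, this gives $j-j''=j''^2-j'^2$. The left side is less than $k$ in absolute value, and the right side is either zero or greater than $2k$ in absolute value. Hence $j=j'=j''$.

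So $v$ is within $C\iota/h$ of one of the $N$ vectors $v^J$, $J=(j_1,\dots,j_p)\in I^p$, given by

$$v_0=1,\qquad v_1=v_2=0,\qquad a_i=j_i,\qquad b_i=j_i^2.$$

We then say that $v$ has *type* $J$. Each $v^J$ has type $J$. All vectors with a type make the same number of errors on the boundary points, and every other vector makes at least one more.

*Distant points.* For each $J\in I^p$ include the point

$$x_J=\Big(1,\ \sum_i(b_i-2j_ia_i+j_i^2v_0)-v_0/2\Big),$$

with mass $m_0=e_0/2$. Then $f'(x_J)v^{J'}=\|J-J'\|^2-1/2$, which is negative exactly when $J'=J$. The total mass of these points is $Nm_0\le Cc_1k^{p-1}\Delta\le1/4$ for small $c_1$.

*Balancing points.* Let $M\ge1$ exceed all the coefficients used above in absolute value, for every $\iota<1/3$. Divide the remaining mass equally among the $d$ points

$$(1/2,Mv_0),\quad(1,Mv_0),\quad(1,2Mv_0),\quad(1,Mv_0+Ma_i),\quad(1,Mv_0+Mb_i)\qquad(i\le p).$$

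At each of them $f'v^J>0$ for all $J$. Now choose $\iota$ so small that every vector of type $J$ classifies the distant and balancing points as $v^J$ does. For small $c_1$ and $\varepsilon$, the boundary points have total mass at most $\mu$, each balancing point has mass between $1/(2d)$ and $1/d$, and (A1) and (A2) hold.

*The hypotheses.* Put $u=c_2\sqrt{N/n}\le c_2<1/2$. Under hypothesis 0, $\psi$ vanishes at all distant points. Under hypothesis $J$ it equals $-u$ at $x_J$ and vanishes at the other distant points.

At the balancing points we choose $\psi$ so that $E_q[f\psi]=0$. After the coordinates of $\lambda$ are divided by $M$, the regressors of the balancing points form a fixed basis of $\mathbb R^d$, and all other regressors have entries at most 1 in absolute value. The required values of $\psi$ are therefore unique and are $O(\Delta)$. They differ by $O(m_0u)$ between hypotheses 0 and $J$. It follows that

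$$E_q[\psi^2]\le Cc_1\mu h^2+m_0u^2+C\Delta^2\le(Cc_1+c_2^2+C\mu)\varepsilon^2.$$

For small $c_1$, $c_2$ and $\varepsilon$, condition (2) holds and $\beta_*>0$ at every distant and balancing point.

Under hypothesis $J$, a vector of another type has regret $m_0\{\Psi(1)-\Psi(1-u)\}$. A vector with no type has regret at least $e_0-m_0=m_0$. Thus the regret is at least $cm_0u$ unless the reported vector has type $J$.

Let $n_J$ be the number of queries at $x_J$, and let $P_0,P_J$ be the laws of the data and the reported vector. The chain rule gives

$$\frac1N\sum_J\operatorname{KL}(P_0,P_J)\le\frac{Cu^2}N\sum_JE_0[n_J]+Cnm_0^2u^2\le Cc_2^2.$$

By Pinsker's and Jensen's inequalities, a small $c_2$ makes

$$\frac1N\sum_JP_J(\text{type }J)\le\frac1N+\frac14\le\frac34.$$

The worst-case expected regret is therefore at least

$$cm_0u\ge c\,\frac{\Delta k^{p/2-1}}{\sqrt n}\ge c\,\frac{\Delta^{p/(2p-2)}}{\sqrt n}=c\,\frac{h^{-\nu}\mu}{\sqrt n}.\qquad\square$$
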